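# The price of removing singular points from low-rank SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods for low-rank semidefinite programming (SDP) need a factorized feasible set without singular points. Tang and Toh obtain one by randomly perturbing the right-hand side, but their linear systems may remain ill-conditioned. We ask how well conditioned the feasible set can be made if an error $\epsilon$ and an arbitrary reformulation are allowed. Every bounded, strictly feasible SDP has an explicit deterministic reformulation, with $O(m)$ extra rows for $m$ constraints, whose Jacobian has smallest singular value at least of order $\sqrt\epsilon$ at every point and every rank. The constant is proportional to the Slater margin. For the Lovász theta SDP of a bounded-degree graph, this is optimal up to polynomial factors among reformulations of subexponential size and inverse polynomial Slater margin. For an SDP with $d+1$ diagonal constraints, we also determine the cost of doing better: gaining a large factor $K$ takes size $K^{\Theta(d)}$.

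**Keywords:** semidefinite programming, feasible method, degeneracy, extended formulation

## 1 Introduction

### 1.1 Singular points of low rank SDP problems

We consider SDP problems with the feasible set
$$\mathcal F=\{X\in\mathbb S^n_+:\ \operatorname{Tr}X=1,\ \mathcal B(X)=0\},\tag{1}$$
where $\mathcal B(X)=(\langle B_i,X\rangle)_{i=1}^m$ for orthonormal $B_1,\dots,B_m$, and some $X_0\in\mathcal F$ satisfies $X_0\succeq sI$ with $s>0$. A congruence and row operations bring every bounded, strictly feasible SDP to this form. Nonnegative variables can be placed on the diagonal. One example, with $s=1/n$, is the feasible set of the Lovász theta SDP of a graph $G$:
$$\Theta_G=\{X\in\mathbb S^n_+:\ \operatorname{Tr}X=1,\ X_{ij}=0\ \text{ for all edges } ij\}.$$

A feasible method writes $X=RR^\top$ as in [5] and applies Riemannian optimization to $R$. Its projections and retractions solve linear systems whose matrix $Q$ is the Gram matrix of the constraint gradients. A point is *singular* if $Q$ is singular there, that is, if the linear independence constraint qualification (LICQ) fails.

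### 1.2 Random perturbation and its limitation

The LICQ is an assumption in [4, 13], and it holds for generic data [2, 6, 14]. Tang and Toh [17] use this to extend feasible methods to general SDP problems: a random perturbation of the right-hand side removes all singular points almost surely. Their argument gives no lower bound on $Q$, and they treat the remaining ill-conditioning by preconditioning. Their later solver [18] switches to an augmented Lagrangian method when it detects degeneracy. The quantitative guarantees in [3, 7] cover general constraints, but use infeasible iterates and randomly perturbed data.

Perturbing the right-hand side is only one way to spend an error budget. One can also add variables and rewrite the constraints. We ask what the best such reformulation can achieve.

### 1.3 Formulations and their conditioning

Let $P$ be a compact convex set and $0<\epsilon<1$. An *$\epsilon$-formulation of $P$ of size $N$* consists of a compact set $\mathcal G=\{X\in\mathbb S^N_+:\mathcal A(X)=b\}\neq\{0\}$, with $\mathcal A$ surjective, and an affine map $\pi$ such that
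$$\pi(\mathcal G)\subseteq P\subseteq\pi(\mathcal G)+\epsilon(P-P).\tag{2}$$
Thus every output is feasible, and every linear objective is optimized to within $\epsilon$ times its range.

Let $\mathcal L$ be the range of $\mathcal A^*$ and $T=\max_{\mathcal G}\operatorname{Tr}X$. Define the *regularity* and the *width* of the formulation by
$$\sigma=\min_{RR^\top\in\mathcal G}\ \min_{0\ne A\in\mathcal L}\frac{\|AR\|}{\sqrt T\,\|A\|_2},\qquad \omega=\min_{\|v\|=1}\ \max_{X\in\mathcal G}\frac{v^\top Xv}{T}.$$
Both lie in $[0,1]$ and are unchanged by scaling $\mathcal G$ or recombining its constraints. The LICQ holds at every point and every rank exactly when $\sigma>0$. For orthonormal constraints and $T=1$, the minimum of $\lambda_{\min}(Q)$ over feasible points lies between $4\sigma^2/N$ and $4\sigma^2$. The width is at least the Slater margin $\max_{\mathcal G}\lambda_{\min}(X)/T$.

### 1.4 A deterministic replacement for the perturbation

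We make the perturbation a variable and charge for it in the trace constraint:
$$\|R\|^2+\|U\|^2=1,\qquad \mathcal B(RR^\top)=\gamma\,Ue_1.\tag{3}$$
For $\gamma=s\sqrt\epsilon$, Theorem 1 shows that this gives an $\epsilon$-formulation of $\mathcal F$ with $\sigma\ge s\sqrt\epsilon/10$. The feasible method then has an explicit polynomial iteration bound, however degenerate $\mathcal F$ is. The model is a constrained relative of the quadratic penalty form [3], and it restores feasibility by the standard move towards a Slater point.

### 1.5 Size, accuracy and conditioning

Theorems 2 and 3 show that the order $\sqrt\epsilon$ is forced. For a set $P_d$ described by an SDP of size $2d+2$, every $\epsilon$-formulation satisfies
$$\sigma\sqrt\omega\le 2^{15}\,d\,(4N)^{4/d}\sqrt\epsilon .$$
For $\Theta_G$, we have $\sigma\sqrt\omega=O(d^2\sqrt\epsilon)$ unless the size is exponential in $d$, the number of edges in an induced matching. Conversely, Theorem 4 trades size for conditioning for every SDP, and matches the first bound up to a constant in the exponent of the size.

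The closest lower bounds that we know are those of Kaibel and Walter [10], who show that several polytopes have no small nondegenerate extension. They treat exact linear extensions combinatorially. Our bounds apply to approximate semidefinite extensions and measure the distance from degeneracy.

We use slack matrices as in [9]. The final dimension count follows the idea of Nayak's bound for random access codes [11], with the union bound of Sen [16]. Theorem 4 borrows symmetric extensions [8] and typical subspaces [15].

### 1.6 Organization of this paper

Section 2 relates $\sigma$ to iteration complexity. Section 3 analyzes (3). Section 4 proves the lower bounds, and Section 5 constructs the larger formulations. Section 6 concludes.

### 1.7 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The $e_i$ are coordinate vectors, and $[q]=\{1,\dots,q\}$. We have not optimized the numerical constants.

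## 2 Regularity and iteration complexity

In this section, we show that $\sigma$ alone controls the two steps of the rank-adaptive method in [17], namely gradient descent and escape from a saddle point. We use the orthographic retraction [1].

**Proposition 1.** *Suppose $T=1$, $\sigma>0$, $\|C\|_2\le1$ and $0<\epsilon<1$. From any feasible $R$, at most $16\sigma^{-3}\epsilon^{-2}$ gradient and escape steps give a $2\epsilon$-minimizer of $\langle C,X\rangle$ on $\mathcal G$.*

*Proof.* The normal space at $R$ is $\mathcal LR$. Define $\Gamma(V)\in\mathcal LR$ by
$$2\langle AR,\Gamma(V)\rangle=-\langle A,VV^\top\rangle\quad\text{for all }A\in\mathcal L.$$
The definition of $\sigma$ gives $\|\Gamma(V)-\Gamma(V')\|\le\|V-V'\|\,\|V+V'\|/(2\sigma)$.

For a tangent vector $H$ with $\|H\|\le\sigma/2$, the map $W\mapsto\Gamma(H+W)$ is therefore a contraction of the ball $\|W\|\le\|H\|$ in $\mathcal LR$. Its fixed point satisfies $\|W\|\le\|H\|^2/\sigma$, and $R+H+W$ is feasible.

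Let $AR$ be the projection of $CR$ onto $\mathcal LR$, and put $S=C-A$. Then $SR$ is tangent and $\|S\|_2\le2/\sigma$. The step to $R+H+W$ changes the objective by
$$2\langle SR,H\rangle+\langle S,(H+W)(H+W)^\top\rangle .$$

If $\|SR\|>\epsilon$, take $H$ along $-SR$ with length $\sigma\epsilon/4$. The decrease is at least $\sigma\epsilon^2/4$.

If $v^\top Sv<-\epsilon$ for a unit vector $v$, append a zero column to $R$ and take $H=[0,tv]$ with $t^2=\epsilon\sigma^3/4$. Here $HW^\top=0$, so the decrease is at least $\epsilon t^2-2t^4/\sigma^3=\epsilon^2\sigma^3/8$.

The objective has range at most $2$, which bounds the number of steps. When neither step applies, $\langle C,RR^\top-X\rangle=\langle S,RR^\top-X\rangle\le2\epsilon$ for all $X\in\mathcal G$. ∎

**Remark 1.** Changing the right-hand side cannot always make $\sigma$ inverse polynomial, as a subset sum example shows. Let $d\geq4$ and $\alpha_i=(2/3)^i$, and consider
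$$x_i+x_i'=b_i\quad(i\in[d]),\qquad \sum_i\alpha_ix_i=b_0,\qquad x,x'\ge0.$$
Let each entry of $b$ be within $0.1$ of its value at $x_i=x'_i=1/2$.

For $i\le d-3$ we have $\alpha_ib_i\le\sum_{j>i}\alpha_jb_j$. A greedy choice thus gives a feasible point with $x_i\in\{0,b_i\}$ for all these $i$. From the last constraint, subtract $\alpha_i$ times the $i$th one for each such $i$ with $x_i=b_i$. The resulting matrix has $\|A\|_2=2/3$ and $\|AR\|=O((2/3)^d)$. Hence $\sigma$ is exponentially small for every such $b$.

## 3 A well-conditioned formulation of a general SDP

In this section, we analyze (3). For a linear map $\mathcal E:\mathbb S^{n'}\to\mathbb R^m$ and $\gamma>0$, let $\mathcal G(\mathcal E,\gamma)$ be the set of matrices
$$\widehat X=\begin{pmatrix}1&z^\top&*\\ z&Z&*\\ *&*&Y\end{pmatrix}\in\mathbb S_+^{1+m+n'}\quad\text{with}\quad \operatorname{Tr}Z+\operatorname{Tr}Y=1,\quad \mathcal E(Y)=\gamma z.$$
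This is the model of [17] with a fixed block of order one, and $T=2$. We put $\tau=\operatorname{Tr}Z$, so that $\|z\|^2\le\tau\le1$.

**Lemma 1.** *Suppose $0<\gamma\le1$ and $\|\mathcal E^*(\lambda)\|_2\le\|\lambda\|$ for all $\lambda$. Then the constraints of $\mathcal G(\mathcal E,\gamma)$ are linearly independent and $\sigma\ge\gamma/10$.*

*Proof.* After a rotation of its columns, a factor of $\widehat X$ has the form $\widehat R=[e_1^\top;U;R]$, with $z=Ue_1$. A general combination of the constraints is
$$A=\begin{pmatrix}\nu&-\gamma\lambda^\top/2&0\\-\gamma\lambda/2&\beta I&0\\0&0&\beta I+\mathcal E^*(\lambda)\end{pmatrix}.$$
The three blocks of $A\widehat R$ are
$$G_0=\nu e_1^\top-\tfrac\gamma2\lambda^\top U,\qquad G_1=\beta U-\tfrac\gamma2\lambda e_1^\top,\qquad G_2=\beta R+\mathcal E^*(\lambda)R.$$
By feasibility, $\lambda$ cancels from the following combination:
$$2\langle G_1,U\rangle+\langle G_2,R\rangle=\beta(1+\tau).$$

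Put $\Delta=\|A\widehat R\|$. The Cauchy–Schwarz inequality gives $|\beta|(1+\tau)\le\Delta\sqrt{1+3\tau}$, so $|\beta|\le\frac32\Delta$. The formula for $G_1$ then gives $\frac\gamma2\|\lambda\|\le\frac52\Delta$, and the formula for $G_0$ gives $|\nu|\le\frac72\Delta$. This proves independence, and
$$\|A\|_2\le\max\{6,\ \tfrac32+5/\gamma\}\,\Delta\le7\Delta/\gamma .$$
The claim follows from $7\sqrt2<10$. ∎

To map back to $\mathcal F$, define $\mathcal D(z)=\mathcal B^*(z)-\operatorname{Tr}(\mathcal B^*(z))X_0$. Since $\sqrt n\le1/s$, we have
$$\mathcal B(\mathcal D(z))=z,\qquad \operatorname{Tr}\mathcal D(z)=0,\qquad \pm\mathcal D(z)\preceq\tfrac2s\|z\|X_0.\tag{4}$$

**Theorem 1.** *The set $\mathcal G(\mathcal B,s\sqrt\epsilon)$ and the map*
$$\pi(\widehat X)=\frac{Y+(\tau+\epsilon)X_0-s\sqrt\epsilon\,\mathcal D(z)}{1+\epsilon}\tag{5}$$
*form an $\epsilon$-formulation of $\mathcal F$ of size $n+m+1$, with $\sigma\ge s\sqrt\epsilon/10$ and $\omega\ge s/4$.*

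*Proof.* By (4), $\pi(\widehat X)$ satisfies the equations in (1), and its numerator dominates $(\tau+\epsilon-2\sqrt{\tau\epsilon})X_0\succeq0$. Thus $\pi(\widehat X)\in\mathcal F$.

Given $X\in\mathcal F$, the point $\widehat X=\operatorname{Diag}(1,0,X)$ is mapped to $X+\frac{\epsilon}{1+\epsilon}(X_0-X)$. This proves (2).

Lemma 1 bounds $\sigma$. The feasible points $\operatorname{Diag}(1,\frac12uu^\top,\frac12X_0)$, with $\|u\|=1$, bound $\omega$. ∎

**Remark 2.** The Gram matrix of (3) is
$$Q=\begin{pmatrix}4&2\gamma z^\top\\2\gamma z&Q_0+\gamma^2I\end{pmatrix},\qquad (Q_0)_{ij}=4\langle B_iR,B_jR\rangle,$$
so the sparsity exploited in [17] is kept. A starting point exists for any number of columns: scale any $R\ne0$ until $\|R\|^2+\|\mathcal B(RR^\top)\|^2/\gamma^2=1$, and set $U=\mathcal B(RR^\top)e_1^\top/\gamma$.

If $\|C\|_2\le1$, then $|\langle C,\mathcal D(z)\rangle|\le2\sqrt n\|z\|$, so the lifted cost matrix has spectral norm $O(1)$. Proposition 1 therefore yields an exactly feasible $O(\epsilon)$-minimizer on $\mathcal F$ in $O(s^{-3}\epsilon^{-7/2})$ steps.

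## 4 Lower bounds for arbitrary formulations

In this section, $(\mathcal G,\pi)$ is any $\epsilon$-formulation of $P$. We scale it so that $T=1$. Our bounds are trivial when $\sigma=0$, so we assume $\sigma>0$.

### 4.1 Slack matrices are almost linear

Slater's condition holds for $\mathcal G$. Otherwise some nonzero $A\succeq0$ in $\mathcal L$ would be orthogonal to $\mathcal G$, which forces $AR=0$. In particular $\omega>0$, and we can define
$$\delta=\frac{\sqrt\epsilon}{\sigma\sqrt\omega}\ \ge\ \epsilon .$$

Fix $x_*\in P$. Let $\mathcal N$ be the cone of affine functions that are nonnegative on $P$ and vanish at $x_*$. For $f\in\mathcal N$, put $|f|=\max_Pf$. By (2), for each $x\in P$ there is an $X\in\mathcal G$ such that
$$|f(\pi(X))-f(x)|\le\epsilon|f|\quad\text{for all }f\in\mathcal N.\tag{6}$$

**Lemma 2.** *We have $\omega\ge\sigma^2$. Each $f\in\mathcal N$ has a matrix $S_f\succeq0$ with $\langle S_f,X\rangle=f(\pi(X))$ on $\mathcal G$. If $f_j\in\mathcal N$ and $\sum_j\alpha_jf_j=0$ on $P$, then*
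$$\Big\|\sum_j\alpha_jS_{f_j}\Big\|_2\le\delta\sum_j|\alpha_j|\,|f_j|.\tag{7}$$

*Proof.* Let $v$ be a unit vector. Strong duality gives $A\in\mathcal L$ with $A\succeq vv^\top$ whose constant value $\langle A,X\rangle$ on $\mathcal G$ equals $\max_{\mathcal G}v^\top Xv$. We have $\|A\|_2\geq1$ and
$$\sigma^2\|A\|_2^2\le\langle A^2,X\rangle\le\|A\|_2\langle A,X\rangle.$$
This proves $\omega\ge\sigma^2$.

Strong duality also represents $f\circ\pi-\min_{\mathcal G}f\circ\pi$ on $\mathcal G$ by a positive semidefinite matrix. Applied to $\max\operatorname{Tr}X$, it represents the constant $1$ by a matrix $A_0\succeq I$. Adding a nonnegative multiple of $A_0$ gives $S_f$. The definition of $\omega$, applied to a top eigenvector of $S_f$, gives $\|S_f\|_2\le|f|/\omega$.

Choose $X=RR^\top$ satisfying (6) for $x=x_*$. Then
$$\|S_fR\|^2\le\|S_f\|_2\langle S_f,X\rangle\le\epsilon|f|^2/\omega.$$
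The matrix $A=\sum_j\alpha_jS_{f_j}$ is orthogonal to $\mathcal G$, so it lies in $\mathcal L$ by Slater's condition. Now (7) follows from $\sigma\|A\|_2\le\|AR\|$. ∎

### 4.2 Counting dimensions

Suppose we are given $\zeta>0$ and functions $g,f_{i,a}\in\mathcal N$, for $i\in[d]$ and $a\in[q]$, all at most $1$ on $P$. Suppose also that every $\mathbf a\in[q]^d$ has a point $x_{\mathbf a}\in P$ with
$$g(x_{\mathbf a})\ge\zeta,\qquad f_{i,a_i}(x_{\mathbf a})=0\quad\text{for all }i.\tag{8}$$
Put $M=S_g+\delta I$ and $\eta=16d\delta/\zeta$. We call a vector $\psi$ *$f$-small* if
$$\psi^\top M\psi=1,\qquad \psi^\top S_f\psi+\delta\|\psi\|^2\le\eta .$$

**Lemma 3.** *Assume $\eta\le1$. Suppose $|\psi^\top M\phi|\le\mu_{ab}$ whenever $i\in[d]$, $a\ne b$, $\psi$ is $f_{i,a}$-small and $\phi$ is $f_{i,b}$-small. Let $\beta=1+\max_a\sum_{b\ne a}\mu_{ab}$. Then $4N\ge(q/\beta)^d$.*

*Proof.* Let $\Pi_{i,a}$ be the spectral projector of $M^{-1/2}(S_{f_{i,a}}+\delta I)M^{-1/2}$ for $[0,\eta]$. Each unit vector in its range is $M^{1/2}\psi$ for an $f_{i,a}$-small $\psi$. Hence $\|\Pi_{i,a}\Pi_{i,b}\|_2\le\mu_{ab}$. The sum $\sum_a\Pi_{i,a}$ has the same spectral norm as the block matrix $(\Pi_{i,a}\Pi_{i,b})_{a,b}$, and this norm is at most $\beta$. The products $F_{\mathbf a}=\Pi_{d,a_d}\cdots\Pi_{1,a_1}$ therefore satisfy
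$$\sum_{\mathbf a}F_{\mathbf a}^\top F_{\mathbf a}\preceq\beta^dI.\tag{9}$$

Fix $\mathbf a$, choose $X$ satisfying (6) for $x_{\mathbf a}$, and put $\Psi=M^{1/2}X^{1/2}$. Since $\epsilon\le\delta\le\zeta/16$, we have
$$\|\Psi\|^2\ge\zeta/2,\qquad \|(I-\Pi_{i,a_i})\Psi\|^2\le2\delta/\eta .$$
For any orthogonal projector $\Pi$ and any $\Psi'$,
$$\|\Psi-\Pi\Psi'\|^2\le\|(I-\Pi)\Psi\|^2+\|\Psi-\Psi'\|^2.$$
Applying this $d$ times gives $\|\Psi-F_{\mathbf a}\Psi\|^2\le2d\delta/\eta\le\|\Psi\|^2/4$. Thus $\|F_{\mathbf a}\|\ge1/2$, and taking the trace in (9) gives $q^d/4\le\beta^dN$. ∎

### 4.3 Points on a common circle

For $\theta\in\mathbb R^d$, define
$$x(\theta)=\big(1,(\cos\theta_i,\sin\theta_i,\cos2\theta_i,\sin2\theta_i)_{i\in[d]}\big),\qquad P_d=\operatorname{conv}\big(\{0\}\cup\{x(\theta):\theta\in\mathbb R^d\}\big).$$

This set has a small SDP description. Index $X\in\mathbb S_+^{2d+2}$ by $0$, the pairs $i,i'$ for $i\in[d]$, and one slack index. Impose
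$$\operatorname{Tr}X=1,\qquad X_{ii}+X_{i'i'}=X_{00}\quad(i\in[d]).\tag{10}$$
A diagonal Slater point has $s=1/(2d+3)$. The image of (10) under
$$X\mapsto(d+1)\big(X_{00},(X_{0i},X_{0i'},X_{ii}-X_{i'i'},2X_{ii'})_{i\in[d]}\big)$$
is $P_d$. Indeed, $0$ and each $x(\theta)$ are images of feasible matrices of rank one. Conversely, by the Fejér–Riesz theorem, every nonnegative trigonometric polynomial of degree two is a sum of squares of polynomials of degree one. Each block $\{0,i,i'\}$ is therefore the moment matrix of a measure of mass $X_{00}$ on the circle. The product of the normalized measures shows that the image lies in $P_d$.

**Theorem 2.** *Every $\epsilon$-formulation of $P_d$ of size $N$ satisfies*
$$\sigma\sqrt\omega\le2^{15}\,d\,(4N)^{4/d}\sqrt\epsilon .$$

*Proof.* Take $x_*=0$. For each $i$, a nonnegative trigonometric polynomial of degree at most two in $\theta_i$ defines a linear function in $\mathcal N$. Let $g$ correspond to the constant polynomial $1$, and let $f_{i,a}$ correspond to $\sin^2(\theta_i/2-\pi a/q)$. Then (8) holds with $\zeta=1$, so $\eta=16d\delta$.

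We choose $q=\lfloor(361d\delta)^{-1/4}\rfloor$. If $q\le1$, then $1/\delta<16\cdot361d$ and we are done. Otherwise $\eta\le1$.

Fix $i$ and $a\ne b$, and put
$$u=\sin\Big(\frac{\theta_i}2-\frac{\pi a}q\Big),\quad v=\sin\Big(\frac{\theta_i}2-\frac{\pi b}q\Big),\quad h=\sin\frac{\pi(a-b)}q,\quad c=\cos\frac{\pi(a-b)}q.$$
Squaring the identity $u^2+v^2-2cuv=h^2$ gives
$$h^4g=9g_1+9g_2+(2-4c^2)g_3,$$
where $g_1=u^2(u-2cv)^2/9$, $g_2=v^2(v-2cu)^2/9$ and $g_3=u^2v^2$. These three functions belong to $\mathcal N$, with $g_1,g_3\le f_{i,a}$ and $g_2,g_3\le f_{i,b}$. By (7),
$$h^4M=9S_{g_1}+9S_{g_2}+(2-4c^2)S_{g_3}+E,\qquad\|E\|_2\le22\delta.\tag{11}$$

If $f',f\in\mathcal N$ and $f'\le f\le1$, then (7) applied to $f=f'+(f-f')$ gives $S_{f'}\preceq S_f+3\delta I$. Let $\psi$ be $f_{i,a}$-small and $\phi$ be $f_{i,b}$-small. It follows that
$$\psi^\top S_{g_1}\psi,\quad\psi^\top S_{g_3}\psi,\quad\phi^\top S_{g_2}\phi,\quad\phi^\top S_{g_3}\phi$$
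are all at most $3\eta$. Evaluating (11) at $\phi$ and at $\psi$ shows that $9\phi^\top S_{g_1}\phi$ and $9\psi^\top S_{g_2}\psi$ are at most $h^4+28\eta$. We now apply the Cauchy–Schwarz inequality to each term of (11):
$$h^4|\psi^\top M\phi|\le2\sqrt{27\eta(h^4+28\eta)}+28\eta .$$

Put $t=\sqrt\eta/h^2$. For $t\le1/14$ this gives $|\psi^\top M\phi|\le14t$. For larger $t$, the same bound follows from $|\psi^\top M\phi|\le1$. Since $\sum_{j=1}^{q-1}\sin^{-2}(\pi j/q)=(q^2-1)/3$, Lemma 3 applies with
$$\beta\le1+19q^2\sqrt{d\delta}\le2.$$
Therefore $(361d\delta)^{-1/4}<q+1\le3(4N)^{1/d}$. The theorem follows from $361\cdot81<2^{15}$. ∎

### 4.4 The Lovász theta SDP

A matching is *induced* if no other edge joins two of its vertices. A graph of bounded degree without isolated vertices has an induced matching with $\Omega(n)$ edges, by a greedy choice.

**Theorem 3.** *Suppose $G$ has an induced matching with $d$ edges and at least one further vertex. Every $\epsilon$-formulation of $\Theta_G$ of size $N<\frac14(3/2)^d$ satisfies*
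$$\sigma\sqrt\omega\le10^6d^2\sqrt\epsilon.$$

*Proof.* Suppose instead that $\delta<10^{-6}d^{-2}$. Let the matching edges be $u_{i,1}u_{i,2}$, and take $x_*=e_we_w^\top$ for a further vertex $w$. Write $[y]$ for the function $X\mapsto y^\top Xy$, and put
$$\ell_i=e_{u_{i,1}}+e_{u_{i,2}},\qquad\ell=\frac1d\sum_i\ell_i,\qquad V=\sum_i[\ell_i-\ell].$$
On $\Theta_G$ we have $[\ell]\le2$, $V\le2$ and $[\ell_i]=[e_{u_{i,1}}]+[e_{u_{i,2}}]$. Define
$$g=\frac{[\ell]+20V}{42},\qquad f_{i,a}=\frac{[e_{u_{i,a}}]+10V}{42}\quad(a=1,2).$$

For $\mathbf a\in\{1,2\}^d$, let $\chi$ be the indicator vector of the stable set $\{u_{i,3-a_i}\}_i$. The point $x_{\mathbf a}=\chi\chi^\top/d$ satisfies (8) with $\zeta=1/(42d)$. Thus $\eta=672d^2\delta<1/1400$.

Fix $i$ and drop it from the subscripts of $f$. The Cauchy–Schwarz inequality gives
$$\big|[\ell_i]-[\ell]\big|\le\tfrac14[\ell]+5[\ell_i-\ell].$$
Hence both functions $g/4\pm(f_1+f_2-g)$ lie in $\mathcal N$ and are at most $1/2$. Put $W=S_{f_1}+S_{f_2}-S_g$. By (7),
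$$\pm W\preceq\tfrac14S_g+4\delta I.$$

Let $\psi$ be $f_1$-small and $\phi$ be $f_2$-small. The last display gives $|\psi^\top W\phi|\le\frac14+4\eta$. It also shows that $\phi^\top S_{f_1}\phi$ and $\psi^\top S_{f_2}\psi$ are at most $\frac54+4\eta\le2$. Since $M=S_{f_1}+S_{f_2}-W+\delta I$, we obtain
$$|\psi^\top M\phi|\le2\sqrt{2\eta}+\tfrac14+5\eta\le\tfrac13.$$
Lemma 3 with $q=2$ and $\beta=4/3$ gives $4N\ge(3/2)^d$, a contradiction. ∎

**Remark 3.** Theorem 1 gives $\sigma\sqrt\omega\ge n^{-3/2}\sqrt\epsilon/20$ for $\Theta_G$, so Theorem 3 is sharp up to a polynomial in $n$. The lower bounds use regularity at only one point, which can be any point satisfying (6) for $x_*$. The ill-conditioning is therefore present at all such points. Finally, $\sigma^2\le\sigma\sqrt\omega$ by Lemma 2, so both theorems also bound $\sigma$ without any assumption on the width.

## 5 Trading size for conditioning

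In this section, we show that larger formulations do improve on Theorem 1. We use many copies of the factor $R$ and keep only a subspace on which the averaged constraint matrices are small. Those matrices can then be scaled up before we apply Lemma 1.

Let $P$ be an affine image of $\mathcal F$. Let $r$ be such that $P$ is the convex hull of the images of feasible matrices of rank at most $r$. The value $r=\lfloor\sqrt{2m+2}\rfloor$ always works, because it bounds the rank of the extreme points of $\mathcal F$ [12].

**Theorem 4.** *Suppose $2\le L\le\epsilon^{-1/2}$, and put*
$$p=\Big\lceil2\log\frac6{s\epsilon}\Big\rceil,\qquad k=\Big\lceil\frac{8mpL^2}{s^2}\Big\rceil.$$
*Then $P$ has a $3\epsilon$-formulation of size at most $(k+1)^{nr}$ with $\sigma\ge L\sqrt\epsilon/10$ and $\omega\ge1/(8\sqrt m)$.*

*Proof.* We first give the construction. For $C\in\mathbb S^n$, let $\overline C$ be the average of the $k$ operators on $(\mathbb R^{nr})^{\otimes k}$ that apply $C\otimes I_r$ in one position. We restrict $\overline C$ to the symmetric tensors, which form an invariant subspace of dimension at most $(k+1)^{nr-1}$.

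Put $\kappa=s/L$. Let $\mathcal K$ be the spectral subspace of $H=\sum_i\overline{B_i}^{\,2}$ for $[0,\kappa^2]$. Define a linear map $\Phi$ into $\mathbb S^n$ through its adjoint: $\Phi^*(C)$ is the direct sum of the compression of $\overline C$ to $\mathcal K$ and the $2m$ scalars $\langle C,X_0\pm\kappa\mathcal D(e_i)\rangle$. By (4), $\Phi^*$ preserves positive semidefiniteness and the identity. Thus $\Phi$ preserves positive semidefiniteness and the trace.

Let $\mathcal E=\kappa^{-1}\mathcal B\circ\Phi$. For a unit vector $\phi\in\mathcal K$,
$$\Big|\sum_i\lambda_i\,\phi^\top\overline{B_i}\phi\Big|\le\|\lambda\|(\phi^\top H\phi)^{1/2}\le\kappa\|\lambda\|.$$
The scalar entries of $\mathcal E^*(\lambda)$ are $\pm\lambda_i$. Hence $\|\mathcal E^*(\lambda)\|_2\le\|\lambda\|$.

We take $\mathcal G(\mathcal E,L\sqrt\epsilon)$, with the map (5) in which $Y$ is replaced by $\Phi(Y)$. Its size is $\dim\mathcal K+3m+1\le(k+1)^{nr}$, and Lemma 1 bounds $\sigma$. Since $\mathcal B(\Phi(Y))=s\sqrt\epsilon\,z$, the image lies in $\mathcal F$ as in Theorem 1.

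Next we bound the width. For a unit vector $v$ we have $\|\mathcal E(vv^\top)\|\le1$. Adding total weight at most $\sqrt m$ on the scalar entries gives $Y'\succeq vv^\top$ with $\mathcal E(Y')=0$. The feasible points $\operatorname{Diag}(1,\frac12uu^\top,Y'/(2\operatorname{Tr}Y'))$, with $\|u\|=1$, show that $\omega\ge1/(4+4\sqrt m)\ge1/(8\sqrt m)$.

It remains to prove the second inclusion in (2). Let $X=RR^\top\in\mathcal F$ with $R\in\mathbb R^{n\times r}$. View $R$ as a unit vector in $\mathbb R^n\otimes\mathbb R^r$, and let $\psi$ be its $k$th tensor power. Then $\psi^\top\overline C\psi=\langle C,X\rangle$.

Expand $\psi^\top H^p\psi$ over the $m^p$ choices of constraints and the $k^{2p}$ choices of positions. Each term has absolute value at most $k^{-2p}$. A term vanishes if some position is used exactly once, because $\langle B_i,X\rangle=0$. At most $\binom kp p^{2p}\le(ekp)^p$ choices of positions remain. By Markov's inequality,
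$$\operatorname{dist}(\psi,\mathcal K)^2\le\Big(\frac{emp}{k\kappa^2}\Big)^p\le e^{-p}.$$

Let $\phi$ be the normalized projection of $\psi$ onto $\mathcal K$, and put $X'=\Phi(\phi\phi^\top)$. The nuclear norm of $\phi\phi^\top-\psi\psi^\top$ is at most $2e^{-p/2}\le s\epsilon/3$. Since $\|\overline C\|_2\le\|C\|_2$, the same bound holds for the nuclear norm of $X'-X$, and hence for $\|\mathcal B(X')\|$.

Choose
$$\tau=\epsilon,\qquad Y=(1-\epsilon)\phi\phi^\top,\qquad z=\frac{(1-\epsilon)\mathcal B(X')}{s\sqrt\epsilon}.$$
Then $\|z\|^2\le\tau$, so these data extend to a feasible $\widehat X$. Its image satisfies
$$\pi(\widehat X)-X=\frac{2\epsilon(X_0-X)+\Delta}{1+\epsilon},\qquad \Delta=(1-\epsilon)\big(X'-X-\mathcal D(\mathcal B(X'))\big).$$
By (4), we have $\operatorname{Tr}\Delta=0$, $\mathcal B(\Delta)=0$ and $\pm\Delta\preceq\epsilon X_0$. Thus $X_0+\Delta/\epsilon\in\mathcal F$, and $\pi(\widehat X)-X\in3\epsilon(\mathcal F-\mathcal F)$. Composing with the map onto $P$ and taking convex hulls finishes the proof. ∎

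**Corollary 1.** *There is an absolute constant $c$ with the following property. Suppose*
$$c\max\{d^2,\log(1/\epsilon)\}\le K\le\frac1{50d^{1/4}\sqrt\epsilon}.$$
*Then the least size $N$ of an $\epsilon$-formulation of $P_d$ with $\sigma\sqrt\omega\ge K\sqrt\epsilon$ satisfies*
$$K^{d/8}\le N\le K^{cd}.$$

*Proof.* For $K\ge2^{46}d^2$, Theorem 2 gives $4N\ge(2^8\sqrt K)^{d/4}$, which implies the lower bound.

For the upper bound, apply Theorem 4 to (10) with accuracy $\epsilon/3$, $r=1$ and $L=50d^{1/4}K$. This gives $\sigma\sqrt\omega\ge K\sqrt\epsilon$. Here $nr=2d+2$, and $k$ is bounded by a fixed power of $K$. ∎

## 6 Conclusion

The singular points of a bounded, strictly feasible SDP can be removed deterministically, with error $\epsilon$ and regularity of order $\sqrt\epsilon$ on the whole factorized feasible set. On our two examples, a substantial improvement at comparable width requires exponential size.

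Two quantities remain undetermined. One is the constant in the exponent of Corollary 1. The other is the best power of $\epsilon$ for $\sigma$ alone, at fixed size, when the width may tend to zero. Our results place it between $1/4$ and $1/2$. We have not tested (3) numerically.

## References

[1] P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, 22:135–158, 2012.

[2] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 77:111–128, 1997.

[3] S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.

[4] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73:581–608, 2020.

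[5] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95:329–357, 2003.

[6] D. Cifuentes. On the Burer–Monteiro method for general semidefinite programs. *Optim. Lett.*, 15:2299–2309, 2021.

[7] D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. arXiv:1912.01745.

[8] A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri. Complete family of separability criteria. *Phys. Rev. A*, 69:022308, 2004.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[10] V. Kaibel and M. Walter. Simple extensions of polytopes. *Math. Program.*, 154:381–406, 2015.

[11] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

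[13] T. Pumir, S. Jelassi, and N. Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. *NeurIPS*, 2018.

[14] S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.*, 26:851–863, 2001.

[15] B. Schumacher. Quantum coding. *Phys. Rev. A*, 51:2738–2747, 1995.

[16] P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802.

[17] T. Tang and K.-C. Toh. A feasible method for general convex low-rank SDP problems. *SIAM J. Optim.*, 34:2169–2200, 2024.

[18] T. Tang and K.-C. Toh. A preconditioned augmented Lagrangian method for solving semidefinite programming problems. arXiv:2605.17089.
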